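# A Short Proof of the Consistency of Lossy Maximum Likelihood Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given data $X_1^n := (X_1,\ldots,X_n)$ and a distortion level $D$, a lossy maximum likelihood estimator (lossy MLE) is a reproduction distribution that minimizes the idealized code-length

$$-\log Q^n(B(X_1^n,D)),$$

where $B(X_1^n,D)$ is the distortion-ball around the data. Harrison and Kontoyiannis showed that approximate lossy MLEs, taken over all distributions $Q$, converge almost surely to the set of optimal reproduction distributions. Their theorem assumes a stationary ergodic source, a compact reproduction alphabet, and a distortion function that is continuous in the reproduction letter and allows every source letter to be reproduced within distortion $D$. We give a short proof under the same assumptions. It uses only the ergodic theorem, weak compactness and basic properties of relative entropy.

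## 1 Introduction

In lossless coding, the distribution that gives the data the shortest description is the maximum likelihood estimate. Harrison and Kontoyiannis [8] carried this principle over to coding at a fixed distortion level, where the probability of a distortion-ball takes the place of the likelihood. Their main result [8, Theorem 4.1] is that the resulting estimators are strongly consistent. It is restated with its hypotheses as Theorem 4.1 below.

The proof outlined in [8] has two stages. The first is a generalized asymptotic equipartition property (AEP), which identifies the limit of the normalized code-length for each fixed $Q$. This limit can fail to exist at a critical distortion level depending on $Q$, and the failure is analyzed using recurrence of random walks with stationary increments. The second stage strengthens the AEP to almost sure epi-convergence, keeping track of the exceptional sets. Harrison proves the AEP in [7], using convex duality and a one-sided Gärtner–Ellis theorem. His reports [5][6] treat epi-convergence and the convergence of maximizers. A parallel theorem for plug-in estimators, also proved by epi-convergence, is [9, Theorem 8].

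Two observations make most of this work unnecessary.

First, a source letter $x$ matters only through the function $\rho(x,\cdot)$, which is a point of a Polish space. Once the empirical distribution of these functions converges, a deterministic compactness argument bounds the code-lengths from below, for all convergent sequences of distributions at once.

Second, an upper bound is needed only for the *best* code-length, so we may change $Q$. Mixing in a small point mass either creates slack in the distortion constraint, or is unnecessary because the constraint already holds letter by letter. In both cases a law of large numbers is enough.

The tools are classical. The overall scheme is Wald's [12]. Conditioning a product measure and passing to its marginals is Csiszár's argument for Sanov's theorem [3], and combining this with lower semicontinuity is the weak convergence method of [4]. The upper bound is the usual change of measure. Perturbing a test channel is a familiar device in rate-distortion theory; see [2], which also studies the existence of optimal channels. Viewing a random function as a point of a function space is customary in uniform laws of large numbers. For a fixed $Q$, the codebook measure conditioned on the distortion-ball is studied in [10]. Our contribution is to combine these tools so that the critical distortion level never has to be examined.

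## 2 Lossy Likelihoods and Relative Entropy

The following assumptions hold throughout. The source alphabet $S$ is an arbitrary measurable space, and $(X_n)_{n\ge1}$ is stationary and ergodic with $X:=X_1\sim P$. The reproduction alphabet $T$ is a compact metric space, for example a compact subset of $\mathbb R^d$ as in [8]. The distortion function $\rho:S\times T\to[0,\infty)$ is measurable, and $\rho(x,\cdot)$ is continuous for each $x$. No moment condition is imposed. We write $\Theta$ for the set of all Borel probability measures on $T$, which is compact in the Prohorov metric. Logarithms are to base 2.

Fix $D\ge0$ and set

$$B_n:=\Big\{y_1^n\in T^n:\frac1n\sum_{k=1}^n\rho(X_k,y_k)\le D\Big\},\qquad L_n(Q):=-\frac1n\log Q^n(B_n)\in[0,\infty].$$

With $H(\cdot\|\cdot)$ denoting relative entropy, the rate function is

$$R(P,Q,D):=\inf_W H(W\|P\times Q),\tag{2.1}$$

where $W$ ranges over probability measures on $S\times T$ with first marginal $P$ and $\int\rho\,dW\le D$, and $\inf\emptyset=\infty$. By the chain rule, this is the expression $\inf[I(X;\hat Y)+H(\hat Q\|Q)]$ given in [8, Section 3]. In Section 4.1 we check that it is also the limit in the generalized AEP.

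A *channel* is a probability kernel $K=(K_x)_{x\in S}$ from $S$ to $T$. Its distortion at $x$ is $d_K(x):=\int\rho(x,y)K_x(dy)$. Any $W$ that gives a finite value in (2.1) has a density with respect to $P\times Q$, and so has the form $P(dx)K_x(dy)$. Hence

$$R(P,Q,D)=\inf\big\{E\,H(K_X\|Q):\ E\,d_K(X)\le D\big\}.\tag{2.2}$$

We use four standard properties of relative entropy on Polish spaces; see, e.g., [4].

**(H1)** $H(\mu\|\nu)$ is jointly convex in $(\mu,\nu)$.

**(H2)** $H(\mu\|\nu)$ is jointly lower semicontinuous under weak convergence.

**(H3)** If $\mu$ on $T^n$ has marginals $\mu_1,\ldots,\mu_n$, then $\sum_kH(\mu_k\|Q)\le H(\mu\|Q^n)$, with equality when $\mu$ is a product measure.

**(H4)** For any event $B$, $\ -\mu(B)\log\nu(B)\le H(\mu\|\nu)+1$. This follows from data processing applied to the indicator of $B$.

## 3 Bounds on Lossy Code Lengths

We begin with the lower bound. Its exceptional set does not depend on the distributions involved, so they may be chosen after seeing the data.

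**Lemma 3.1. (Lower bound)** *With probability one, the following holds. Whenever $Q_n\to Q$ weakly in $\Theta$ as $n\to\infty$ along an infinite set $N$ of integers,*

$$\liminf_{n\in N}L_n(Q_n)\ge R(P,Q,D).$$

*Proof.* Let $F$ be the Polish space of nonnegative continuous functions on $T$, with the uniform metric. The evaluation map $e(f,y):=f(y)$ is continuous on $F\times T$. The map $x\mapsto f_x:=\rho(x,\cdot)$ is measurable, because $F$ is separable and each distance $\|f_x-f\|_\infty$ is a supremum over a countable dense subset of $T$.

Let $\pi$ be the law of $f_X$, and let $\pi_n:=\frac1n\sum_{k=1}^n\delta_{f_{X_k}}$. Weak convergence on $F$ is determined by countably many bounded continuous functions [11, Section II.6]. The ergodic theorem therefore gives $\pi_n\to\pi$ weakly, with probability one. Fix such a realization; the rest of the argument is deterministic.

We may assume that the lower limit $\ell$ in the statement is finite and, after thinning $N$, that the $L_n(Q_n)$ are finite and converge to $\ell$. For $n\in N$, let $\mu:=Q_n^n(\,\cdot\mid B_n)$ have marginals $\mu_1,\ldots,\mu_n$, and define a probability measure on $F\times T$ by

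$$V_n:=\frac1n\sum_{k=1}^n\delta_{f_{X_k}}\times\mu_k .$$

Its first marginal is $\pi_n$, and $\int e\,dV_n\le D$ because $\mu(B_n)=1$. By (H1) and (H3),

$$H(V_n\|\pi_n\times Q_n)\le\frac1n\sum_{k=1}^nH(\mu_k\|Q_n)\le\frac1nH(\mu\|Q_n^n)=L_n(Q_n).$$

The $\pi_n$ are tight and $T$ is compact, so the $V_n$ are tight. By Prohorov's theorem [1], a subsequence converges weakly to some $V$, whose first marginal is $\pi$. Since $e$ is continuous and nonnegative, $\int e\,dV\le D$. Since $\pi_n\times Q_n\to\pi\times Q$ weakly, (H2) gives $H(V\|\pi\times Q)\le\ell$.

Finally, let $g$ be the density of $V$ with respect to $\pi\times Q$, and put $W(dx,dy):=g(f_x,y)P(dx)Q(dy)$. Then $W$ has first marginal $P$, and

$$\int\rho\,dW=\int e\,dV\le D,\qquad H(W\|P\times Q)=H(V\|\pi\times Q)\le\ell.$$

Thus $R(P,Q,D)\le\ell$. ∎

For the upper bound, call a channel $K$ *safe* if at least one of the following holds:

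(a) $K_x\{y:\rho(x,y)\le D\}=1$ for $P$-almost every $x$;

(b) $E\,d_K(X)<D$.

**Lemma 3.2. (Upper bound)** *If $K$ is safe and $Q\in\Theta$, then*

$$\limsup_{n\to\infty}L_n(Q)\overset{\text{a.s.}}{\le}E\,H(K_X\|Q).$$

*Proof.* Let $\nu_n:=K_{X_1}\times\cdots\times K_{X_n}$. By (H4) and (H3),

$$\nu_n(B_n)\,L_n(Q)\le\frac1n\sum_{k=1}^nH(K_{X_k}\|Q)+\frac1n .$$

The right side converges a.s. to $E\,H(K_X\|Q)$ by the ergodic theorem. It therefore suffices to show that $\nu_n(B_n)\to1$ a.s.

In case (a), $\nu_n(B_n)=1$ a.s. In case (b) we use truncation. Given the source, the variables $Z_k:=\rho(X_k,y_k)$ are independent under $\nu_n$, with means $d_K(X_k)$. For an integer $M\ge1$, let $t_M(x):=\int(\rho(x,y)-M)^+K_x(dy)$. Write $Z_k=\min(Z_k,M)+(Z_k-M)^+$. The first term has variance at most $M^2$ and mean at most $d_K(X_k)$, so

$$\int\Big[\frac1n\sum_{k=1}^n\big(Z_k-d_K(X_k)\big)\Big]^+d\nu_n\le\frac M{\sqrt n}+\frac1n\sum_{k=1}^nt_M(X_k).$$

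Almost surely, for every $M$, the right side tends to $E\,t_M(X)$. By dominated convergence, $E\,t_M(X)\to0$ as $M\to\infty$. Hence the left side tends to zero a.s. Since also $\frac1n\sum_kd_K(X_k)\to E\,d_K(X)<D$ a.s., Markov's inequality gives $\nu_n(B_n)\to1$ a.s. ∎

## 4 Consistency of Lossy MLEs

As in [8], a sequence $(\hat Q_n)_{n\ge1}$ in $\Theta$, depending on the data, is a sequence of *approximate lossy MLEs* if a.s.

$$L_n(\hat Q_n)\le\inf_{Q\in\Theta}L_n(Q)+\epsilon_n\quad\text{for all }n,\qquad\text{where }\epsilon_n\to0.\tag{4.1}$$

Let $R^*:=\inf_{Q\in\Theta}R(P,Q,D)$, which may be infinite, and let $\mathcal Q^*:=\{Q\in\Theta:R(P,Q,D)=R^*\}$.

**Theorem 4.1. (Strong consistency of lossy MLEs)** [8] *In the setting of Section 2, suppose that*

$$\inf_{y\in T}\rho(x,y)\le D\quad\text{for all }x\in S.\tag{4.2}$$

*Then $\mathcal Q^*$ is nonempty, and for every sequence of approximate lossy MLEs the Prohorov distance from $\hat Q_n$ to $\mathcal Q^*$ tends to zero a.s.*

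*Proof.* We first show that

$$\limsup_{n\to\infty}\ \inf_{Q\in\Theta}L_n(Q)\overset{\text{a.s.}}{\le}R^*.\tag{4.3}$$

We may assume $R^*<\infty$. Given $r>R^*$, use (2.2) to choose $Q$ and $K$ with $E\,d_K(X)\le D$ and $E\,H(K_X\|Q)<r$. Let $T_0$ be a countable dense subset of $T$. For $z\in T_0$, let

$$A_z:=\{x:\rho(x,z)<d_K(x)\}$$

be the set of source letters on which the constant reproduction $z$ does better than $K$.

Suppose that $P(A_z)=0$ for every $z\in T_0$. By continuity, $d_K(x)\le\min_y\rho(x,y)$ for $P$-almost every $x$. For such $x$, the measure $K_x$ is concentrated on the minimizers of $\rho(x,\cdot)$. By (4.2), $K$ satisfies (a) and is safe.

Otherwise, fix $z$ with $P(A_z)>0$. For $0<\epsilon<1$, put

$$Q':=(1-\epsilon)Q+\epsilon\delta_z,\qquad K'_x:=\begin{cases}(1-\epsilon)K_x+\epsilon\delta_z,&x\in A_z,\\ K_x,&x\notin A_z.\end{cases}$$

Then $K'$ satisfies (b), because

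$$E\,d_{K'}(X)=E\,d_K(X)-\epsilon\,E\big[(d_K(X)-\rho(X,z))^+\big]<D.$$

Moreover,

$$H(K'_x\|Q')\le H(K_x\|Q)-\log(1-\epsilon).$$

On $A_z$ this follows from (H1), and off $A_z$ it follows from $Q'\ge(1-\epsilon)Q$. So $E\,H(K'_X\|Q')<r$ when $\epsilon$ is small.

In either case, Lemma 3.2 shows that the left side of (4.3) is a.s. at most $r$. Letting $r\downarrow R^*$ along a sequence proves (4.3).

Now fix a realization for which (4.3) and the conclusion of Lemma 3.1 hold. Let $(\hat Q_n)$ be any sequence satisfying (4.1); such sequences exist, for instance with $\epsilon_n=1/n$. If $\hat Q_n\to Q$ along an infinite set $N$, then

$$R(P,Q,D)\le\liminf_{n\in N}L_n(\hat Q_n)\le R^*,$$

so $Q\in\mathcal Q^*$. By compactness of $\Theta$, every subsequence of $(\hat Q_n)$ has a limit point, and we have just seen that it lies in $\mathcal Q^*$. Therefore $\mathcal Q^*$ is nonempty, and the distance from $\hat Q_n$ to $\mathcal Q^*$ tends to zero. ∎

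### 4.1 Remarks about Theorem 4.1

**The rate function.** In [8], $R(P,Q,D)$ is introduced as the a.s. limit of $L_n(Q)$ for $D\ne D_{\min}$, where $D_{\min}:=\inf\{D':R(P,Q,D')<\infty\}$. The two lemmas, neither of which uses (4.2), confirm that this limit is (2.1).

Lemma 3.1 with $Q_n=Q$ gives $\liminf_nL_n(Q)\ge R(P,Q,D)$, which settles the case $D<D_{\min}$. If $D>D_{\min}$, some channel $K^0$ has $E\,d_{K^0}(X)<D$ and $E\,H(K^0_X\|Q)<\infty$. For every $K$ allowed in (2.2), the mixture $(1-\epsilon)K+\epsilon K^0$ is then safe. Applying Lemma 3.2 and (H1), and letting $\epsilon\downarrow0$, gives $\limsup_nL_n(Q)\le R(P,Q,D)$ a.s. At $D=D_{\min}$ the limit may not exist, and (2.1) is the definition, as in [7].

**The distortion condition.** Condition (4.2) is used only when every $A_z$ is null. In that case $E\,d_K(X)=E\min_y\rho(X,y)$, so the proof also works if (4.2) is replaced by $E\min_y\rho(X,y)<D$.

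The condition cannot simply be dropped, as a variant of the example in [9, Section III-D] shows. Take $S=T=\{0,1\}$, $\rho(x,y)=x+y$, $D=1/2$, and a source of independent fair bits. Then $\mathcal Q^*=\{\delta_0\}$. But a.s. $B_n$ is empty infinitely often, and at those times $\delta_1$ is a lossy MLE.

**Comparison with the earlier proof.** Lemma 3.1 is the lower half of epi-convergence. Here it comes from a single null set and one application of Prohorov's theorem. The upper half is replaced by (4.3), which requires code-length estimates only for safe channels. The proof therefore needs no dual representation of the rate function, no Gärtner–Ellis theorem, no recurrence theory and no separate existence argument for minimizers. This comparison is based on the outline in [8] and on [7][9], and not on a line-by-line reading of the reports [5][6].

The longer route gives information that ours does not, including the exact behavior of $L_n(Q)$ at $D_{\min}$. Our perturbation also needs $\Theta$ to be closed under mixing with point masses. We make no claim about the extensions to parametric families and to codebooks with memory that are mentioned in [8].

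## 5 Conclusions

We have reproved the strong consistency of lossy MLEs under the hypotheses of [8]: a stationary ergodic source, a compact reproduction alphabet, and a distortion function that is continuous in the reproduction letter and satisfies (4.2). Conditioning on the distortion-ball produces a test channel, which gives the lower bound (Lemma 3.1). A safe test channel puts almost all of its mass in the ball, which gives the upper bound (Lemma 3.2). One point mass makes any feasible channel safe at arbitrarily small cost, so the two bounds meet.
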